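\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\bx{\mathbf x}
\def\bm{\mathbf m}
\def\bE{\mathbf E}
\def\one{\mathbf 1}
\def\cR{\mathcal R}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\req}{\rho_{\rm eq}}
\newcommand{\rsl}{\rho_{\rm sl}}

\begin{document}

\title{The Limits of Overlapping in Sliced Inverse Regression\\ with One Weak Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overlapping sliced inverse regression (OSIR) pools adjacent slices into bundles that share observations. We determine, up to absolute constants, how much this device can reduce the sample size. We consider a single index model with $p$ normal predictors and a weak signal, and let $n\to\infty$ with $p$ and the bundles fixed. For every inverse regression curve and every small target error $\eps$, Haar coefficients determine the sample sizes required by the best OSIR, the best disjoint slicing, and the best system of interval bundles with nonnegative weights. At any overlapping level, OSIR improves on the best equal slicing by at most a constant factor. A general system of $N$ bundles improves on the best disjoint slicing by a factor of order at most $\sqrt{\log(2+N\eps/p)}$, and monotone curves attain this order. For curves with a finite Haar expansion, in the worst case over the signs of the coefficients, no estimator improves on the best bundle system by more than a constant factor.
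\end{abstract}

\section{Introduction}
\label{sec:intro}

Supervised dimension reduction looks for a few linear combinations of a predictor $\bx\in\mathbb R^p$ that carry its information about a response $y$. The basic case is the single index model
\begin{equation}\label{eq:model}
y=f(\beta^\top\bx,\epsilon),
\end{equation}
where $f$ is unknown and $\epsilon$ is independent of $\bx$. Sliced inverse regression (SIR) \cite{Li} estimates the direction of $\beta$ from the means of $\bx$ within disjoint slices of the response.

Much work has gone into the choice of slices. Root-$n$ consistency holds with as few as two observations per slice \cite{HC}. Cumulative slicing \cite{ZZF} averages over thresholds, and fused estimators \cite{CZ} combine several slicings. Zhang, Yu and Wu \cite{ZYW} proposed OSIR, which replaces each slice by a bundle of $L+1$ adjacent slices. They proved root-$n$ consistency, gave a signal to noise argument for an advantage over SIR, and observed such an advantage in simulations. Their results leave open how large the advantage can be, either for OSIR or for a better design of the bundles.

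Existing optimality theory does not answer this question. The minimax rates in \cite{LLHL,HTL} are derived under sliced stability conditions, which ensure that a limited number of slices captures most of the variation of the inverse regression curve. SIR itself attains these rates. To find the largest possible benefit of overlapping, one has to drop such conditions and compare the methods on each curve separately.

We make this comparison for normal predictors and one weak direction, using Pitman's ratio of sample sizes with $p$ and the bundles fixed as $n\to\infty$. Let $\eps$ be a small target for the mean squared sine of the estimation angle, and let $d=\lceil p/\eps\rceil$. We prove the following, with constants that depend on nothing.
\begin{enumerate}
\item On every curve, the best OSIR and the best equal slicing require the same order of sample size.
\item The best disjoint slicing is governed by a weak $\ell^4$ norm of the Haar coefficients of the curve. The best system of interval bundles with nonnegative weights is governed by the corresponding strong $\ell^4$ norm.
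\item The largest gain of $N$ such bundles over the best disjoint slicing has exact order $\sqrt{\log(2+N/d)}$. In particular, overlapping can beat every slicing by an unbounded factor, although OSIR cannot.
\item For curves with a finite Haar expansion, the best bundle system is minimax in order among all estimators when the signs of the coefficients are unknown.
\end{enumerate}
The main tool is an inequality that controls every nonnegative combination of bundles by the Haar coefficients.

Section \ref{sec:sir} defines the estimators and the measure of sample size. Section \ref{sec:main} states the results, and Section \ref{sec:connect} relates them to earlier work. Section \ref{sec:examples} constructs the extremal examples, and Section \ref{sec:conclusion} discusses what remains open. The general proofs are in the appendices.

\section{Sliced Inverse Regression with Bundles}
\label{sec:sir}

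A \emph{scheme} is a finite nonempty family of intervals $I=[a,b)\subset[0,1)$ with $0<|I|<1$, called bundles, together with weights $w_I>0$. The scheme is not random, but it may be chosen with full knowledge of the model. Given $n$ i.i.d.\ observations, let $R_i$ be the rank of $y_i$, and assign observation $i$ to every bundle that contains $(R_i-1)/n$. Let $\hat p_I$ and $\hat\bm_I$ be the sample proportion and the predictor mean of bundle $I$. Put
$$\hat\Gamma=\sum_I w_I\,\hat p_I(\hat\bm_I-\bar\bx)(\hat\bm_I-\bar\bx)^\top .$$
The estimator $\hat\beta$ is the leading solution of $\hat\Gamma\beta=\lambda\hat\Sigma\beta$, where $\hat\Sigma$ is the sample covariance matrix. The interval $[0,1)$ would contribute zero and is dropped whenever it occurs.

A \emph{slicing} is a scheme whose bundles partition $[0,1)$ and have unit weights. OSIR with $H\ge2$ equal base slices and level $0\le L\le H-1$ is the scheme
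\begin{equation}\label{eq:osir}
I_h=\Big[\frac{h-1}H,\frac{h+L}H\Big)\cap[0,1),\qquad w_{I_h}=\frac1{L+1},\qquad h=1-L,\dots,H .
\end{equation}
This includes the boundary adjustment of \cite{ZYW}. The case $L=0$ is SIR with $H$ equal slices.

Let $L_0^2$ be the space of square integrable functions on $[0,1)$ with mean zero. We identify a scheme with the positive semidefinite operator
$$W=\sum_I w_I(1-|I|)\,\phi_I\otimes\phi_I,\qquad \phi_I=\frac{\one_I-|I|}{\sqrt{|I|(1-|I|)}},$$
on $L^2_0$. Its operator and Frobenius norms are $\|W\|$ and $\|W\|_F$. For a slicing, $W$ is the orthogonal projection onto the mean zero functions that are constant on each slice.

The estimators are affine equivariant, so we take $\bx\sim N(0,I_p)$ and $\|\beta\|=1$, with $p\ge2$. The link in \eqref{eq:model} may depend on $n$, and $y$ has a continuous distribution function $F_n$. Write $z=\beta^\top\bx$ and $u=F_n(y)$. A \emph{weak signal} with shape $m\in L_0^2\setminus\{0\}$ and strength $\tau>0$ means that
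\begin{equation}\label{eq:weak}
\begin{gathered}
\sqrt n\,\bE(z\mid u=\cdot)\to\sqrt\tau\,m\quad\text{in }L^2,\\
\text{and the law of $(z,u)$ tends weakly to the product of its marginals.}
\end{gathered}
\end{equation}
Every shape occurs. If $m$ is bounded and $n$ is large, give $y$ the conditional density
\begin{equation}\label{eq:family}
1+\sqrt{\tau/n}\;m(y)\,z\one\{|z|\le n^{1/8}\},\qquad 0\le y<1 .
\end{equation}
For unbounded $m$, use mean zero approximations $m_n\to m$ with $\|m_n\|_\infty\le n^{1/8}$.

\begin{proposition}\label{prop:risk}
Fix a scheme $W$ and assume \eqref{eq:weak}. Then $\bE\sin^2\angle(\hat\beta,\beta)$ converges to a limit $\cR(W,m,\tau)$. With
$$a=\tau\ip m{Wm},\qquad \sigma^2=\tau\|Wm\|^2+\|W\|_F^2,$$
there are absolute constants $0<c_0\le1$ and $C_0$ such that
$$c_0\min\Big\{1,\frac{p\sigma^2}{a^2}\Big\}\le\cR(W,m,\tau)\le C_0\,\frac{p\sigma^2+p^2\|W\|^2}{a^2}.$$
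Division by $a=0$ gives $+\infty$.
\end{proposition}

The proof is in Appendix \ref{app:risk}. From now on we fix
$$0<\eps\le\min\{c_0/2,\,1/128\},\qquad d=\lceil p/\eps\rceil,$$
and define
$$T(W,m)=\inf\{\tau>0:\cR(W,m,\tau)\le\eps\}.$$
For an inverse regression curve $\kappa m$ with small $\kappa$, a sample of size $n$ corresponds to $\tau=n\kappa^2$. Thus ratios of values of $T$ are ratios of required sample sizes. We write $T_{\rm eq}(m)$, $T_{\rm osir}(m)$, $T_{\rm sl}(m)$ and $T_{\rm all}(m)$ for the infimum of $T(W,m)$ over equal slicings, the schemes \eqref{eq:osir}, all slicings and all schemes, respectively.

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. They do not depend on $p$, $\eps$, $m$ or the scheme.

\section{The limits of slice overlapping}
\label{sec:main}

A dyadic interval $Q\subset[0,1)$ has level $j\ge0$ if $|Q|=2^{-j}$. The Haar function $h_Q$ equals $|Q|^{-1/2}$ on the left half of $Q$, equals $-|Q|^{-1/2}$ on the right half, and vanishes elsewhere. These functions form an orthonormal basis of $L^2_0$. Let $\theta_1(g)\ge\theta_2(g)\ge\cdots$ be the decreasing rearrangement of the numbers $|\ip g{h_Q}|$. We abbreviate
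$$\theta_k=\theta_k(m),\qquad E_k=\theta_1^2+\dots+\theta_k^2 .$$
Let $P_j$ be the slicing with $2^j$ equal slices, which projects onto the Haar functions of level below $j$. Define
\begin{gather*}
\req=\max_{j:\,2^j\ge d}\frac{\|P_jm\|^2}{\sqrt{d\,2^j}},\qquad
\rsl=\max_{k\ge d}\frac{E_k}{\sqrt{dk}},\\
\rho_N=\frac{E_d}d+\Big(\frac1d\sum_{k=d+1}^{d+N}\theta_k^4\Big)^{1/2},\qquad 1\le N\le\infty .
\end{gather*}

\subsection{Overlapping at a fixed width}

\begin{theorem}\label{thm:osir}
For every nonzero $m\in L_0^2$,
$$T_{\rm osir}(m)\asymp T_{\rm eq}(m)\asymp 1/\req .$$
Moreover, $T(P_j,m)\lesssim1/\req$ for some $j$.
\end{theorem}

Whatever $H$ and $L$ are, SIR with a suitable power of two as its number of slices therefore matches OSIR up to a constant factor in sample size. No smoothness of $m$ is needed. The theorem allows a constant factor gain, and the best number of slices for SIR need not be the $H$ used by OSIR. The proof is in Appendix \ref{app:osir}.

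\subsection{Arbitrary bundles}

We now allow bundles of different lengths, in arbitrary positions and with arbitrary positive weights. The following inequality limits what they can do.

\begin{proposition}\label{prop:key}
For every scheme $W$ with at most $N$ bundles and every $g\in L_0^2$,
\begin{align}
\ip g{Wg}&\lesssim\|W\|_F\Big(\sum_{k\le N}\theta_k(g)^4\Big)^{1/2},\label{eq:key4}\\
\ip g{Wg}&\lesssim N^{1/3}\|W\|\Big(\sum_{k\le N}\theta_k(g)^3\Big)^{2/3}.\label{eq:key3}
\end{align}
\end{proposition}

In \eqref{eq:key4}, the left side is the signal that the scheme collects, and $\|W\|_F$ measures the noise that it admits. The bundles need not be dyadic, and no number of them produces a constant worse than $C$. The proof is in Appendix \ref{app:key}.

\begin{theorem}\label{thm:all}
Let $m\in L_0^2$ be nonzero and let $N\ge1$ be an integer.
\begin{enumerate}
\item[(i)] $T_{\rm sl}(m)\asymp1/\rsl$.
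\item[(ii)] Every scheme with at most $N$ bundles satisfies $T(W,m)\gtrsim1/\rho_N$.
\item[(iii)] There is a scheme with at most $6(d+N)$ bundles such that $\cR(W,m,\tau)\le\eps$ for all $\tau\ge C/\rho_N$. It is a nonnegative combination of nested slicings, and it depends on $m$ only through the numbers $|\ip m{h_Q}|$.
\end{enumerate}
In particular, $T_{\rm all}(m)\asymp1/\rho_\infty$.
\end{theorem}

The proof is in Appendix \ref{app:all}. By (ii) and (iii), bundles that cross one another are never needed to reach the optimal order. Combining nested slicings is enough.

\subsection{The largest gain}

\begin{theorem}\label{thm:gain}
For every $N\ge1$,
$$\sup_{m\ne0}\ \sup_{W\text{ with at most $N$ bundles}}\ \frac{T_{\rm sl}(m)}{T(W,m)}\ \asymp\ \sqrt{\log\Big(2+\frac Nd\Big)} .$$
The same holds if $m$ is restricted to monotone step functions.
\end{theorem}

The numerator refers to the best slicing chosen with knowledge of $m$, with any number of slices and any cut points. The upper bound is proved in Appendix \ref{app:all}, and the lower bound in Section \ref{sec:monotone}.

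\subsection{A lower bound for all estimators}

Suppose that $m\ne0$ is a finite Haar sum. Let $\mathcal M(m)$ be the finite set of curves obtained by changing signs of its coefficients. By Theorem \ref{thm:all}(iii) with $N$ large, a single scheme has limiting risk at most $\eps$ throughout $\mathcal M(m)$ once $\tau\ge C/\rho_\infty$. This order cannot be improved by any method, including one that selects its slices from the data.

\begin{theorem}\label{thm:minimax}
Let $m\ne0$ be a finite Haar sum and let $\tau\le c/\rho_\infty$, where $c$ is a sufficiently small absolute constant. In the model \eqref{eq:family} with shape $m'\in\mathcal M(m)$, every sequence of estimators $\check\beta_n$ based on the full sample satisfies
$$\liminf_{n\to\infty}\ \sup_{\|\beta\|=1}\ \max_{m'\in\mathcal M(m)}\bE\sin^2\angle(\check\beta_n,\beta)\ge2\eps .$$
\end{theorem}

The proof is in Appendix \ref{app:minimax}.

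\section{Connections with existing methods}
\label{sec:connect}

Fused SIR \cite{CZ} is a scheme in our sense, and so is cumulative slicing \cite{ZZF} with thresholds on a fixed grid of quantiles. Theorems \ref{thm:all}(ii) and \ref{thm:gain} therefore limit both methods. The scheme in Theorem \ref{thm:all}(iii) uses the fusing idea of \cite{CZ}, with particular partitions and weights.

For one direction, the minimax risk in \cite{LLHL,HTL} has order $p/(n\lambda)$, where $\lambda$ is the variance of $\bE(z\mid y)$. In our notation $n\lambda\to\tau\|m\|^2$. We always have $\rho_\infty\le2\|m\|^2/d$. If $P_jm$ contains half of $\|m\|^2$ for some $2^j\le d$, then also $\req\gtrsim\|m\|^2/d$. All four sample sizes then have order $d/\|m\|^2$, in agreement with that rate. Our formulas cover the remaining curves as well. On the other hand, \cite{LLHL,HTL} allow several directions and a dimension that grows with $n$, which we do not. Growing dimension is also treated for SIR in \cite{LZL} and for cumulative slicing in \cite{WYZ}.

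Constant factor improvements from overlapping are familiar for batch means \cite{MS} and histograms \cite{Scott}. The closest analogue of Theorem \ref{thm:osir} that we know is due to Ermakov \cite{Erm}. He showed that $\chi^2$ tests with equal cells and kernel tests have the same Besov maxisets, and he noted the Haar representation of dyadic $\chi^2$ statistics. The $\ell^4$ norm and the use of random signs come from minimax testing \cite{IS}. The relation between free knot step functions and the largest Haar coefficients is classical in nonlinear approximation \cite{DeV}. The summation over scales in Appendix \ref{app:key} is an almost diagonality argument of the type used in \cite{FJ}. To our knowledge, the bound \eqref{eq:key4} for arbitrary bundles, the sample size formulas and the order in Theorem \ref{thm:gain} are new.

\section{Examples}
\label{sec:examples}

\subsection{A monotone curve with the largest gain}
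\label{sec:monotone}

Let $N\ge18d$ and $M=\lfloor N/6\rfloor$, and take
$$m=\sum_{k=1}^Mk^{-1/4}\,h_{[0,\,2^{1-k})}.$$
Put $b_k=k^{-1/4}2^{(k-1)/2}$. The curve equals $\sum_{i<k}b_i-b_k$ on $[2^{-k},2^{1-k})$ for $k\le M$, and equals $\sum_{i\le M}b_i$ on $[0,2^{-M})$. Since $b_{k+1}<2b_k$, it is nonincreasing.

We have $E_k\le2\sqrt k$, so $\rsl\le2/\sqrt d$ and $T_{\rm sl}(m)\gtrsim\sqrt d$. On the other hand,
$$d\,\rho_{M-d}^2\ge\sum_{k=d+1}^M\frac1k\ge\log\frac{M+1}{d+1}\ge\log\frac N{12d}\gtrsim\log\Big(2+\frac Nd\Big).$$
Theorem \ref{thm:all}(iii) gives a scheme with at most $6M\le N$ bundles for which $T(W,m)\lesssim\sqrt{d/\log(2+N/d)}$.

If $N<18d$, take $m=h_{[0,1)}$ and the single bundle $[0,1/2)$. Then $\rsl=1/d$, so $T_{\rm sl}(m)\gtrsim d$, while $T(W,m)\lesssim d$ by Lemma \ref{lem:crit}(a) in Appendix \ref{app:risk}. This proves the lower bound in Theorem \ref{thm:gain} for all $N$.

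\subsection{A fixed fusion of equal slicings}

The same gain can be obtained without special cut points. Let $j_0$ be the least integer with $2^{j_0}\ge d$. For $J\ge j_0$ put $\ell=J-j_0+1$ and
$$W=\sum_{j=j_0}^J2^{-j/2}P_j,\qquad m=\sum_{|Q|>2^{-J}}\pm|Q|^{1/4}h_Q,$$
with arbitrary signs. Thus $W$ gives weight $H^{-1/2}$ to SIR with $H=2^j$ slices, and it has fewer than $2^{J+1}$ bundles.

Since $\|P_jm\|^2\ge2^{(j-1)/2}$ for $1\le j\le J$, we have $\ip m{Wm}\ge\ell/\sqrt2$. The eigenvalue of $W$ on Haar level $i<J$ is at most $C2^{-\max(i,j_0)/2}$, and it is zero on higher levels. Hence $\|W\|\lesssim d^{-1/2}$ and $\|W\|_F^2\lesssim\ell$. Lemma \ref{lem:crit}(a) gives $T(W,m)\lesssim\sqrt{d/\ell}$. But $\theta_k\le(2/k)^{1/4}$, so $T_{\rm sl}(m)\gtrsim\sqrt d$.

One fixed estimator therefore beats every slicing by a factor $c\sqrt\ell$, for all choices of signs at once. By Theorem \ref{thm:osir}, it also beats every OSIR estimator by a factor of this order.

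\section{Conclusions and Discussions}
\label{sec:conclusion}

For one weak direction and normal predictors, we have found the order of the sample size that can be achieved by overlapping, on every inverse regression curve. Sliding a bundle of fixed width, as OSIR does, changes only the constant. Combining widths can gain the square root of a logarithm over the best slicing, and no system of intervals with nonnegative weights gains more.

The absolute constants are not optimized, so the theorems do not quantify the moderate improvements reported in \cite{ZYW}. Although the bounds are uniform in $p$ and in the scheme, they concern the limit in which both are fixed while $n\to\infty$. We have not treated several directions, non-normal predictors, or bundles that shrink with $n$. Finally, the optimal scheme uses the magnitudes of the Haar coefficients. The cost of learning those magnitudes from the data is a natural next question.

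\begin{appendices}

\section{Proof of Proposition \ref{prop:risk}}
\label{app:risk}

\begin{proof}
\emph{The limit.} Fix $t\in(0,1)$ and let $\chi_i=\one\{R_i-1<nt\}-\one\{u_i<t\}$. We first show that $D_n=n^{-1/2}\sum_i\bx_i\chi_i$ tends to zero in probability. For $\delta>0$, with probability tending to one, $\chi_i=0$ whenever $|u_i-t|>\delta$. This event depends only on the $u_i$. On it, bounding the conditional mean and variance separately gives
\begin{align*}
\bE(\|D_n\|\mid u_1,\dots,u_n)\le{}& \frac1{\sqrt n}\sum_{|u_i-t|\le\delta}|\bE(z_i\mid u_i)|\\
&+\Big(\frac1n\sum_{|u_i-t|\le\delta}\bE(\|\bx_i\|^2\mid u_i)\Big)^{1/2}.
\end{align*}
By the Cauchy--Schwarz inequality, the right side has expectation at most
$$\sqrt{2\delta}\,\big\|\sqrt n\,\bE(z\mid u=\cdot)\big\|+\big(2\delta\,\bE\|\bx\|^4\big)^{1/4}.$$
Letting $n\to\infty$ and then $\delta\to0$ proves the claim. Since $\sqrt n\,\bar\bx=O_P(1)$, it follows that
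$$\sqrt n\,\hat p_I(\hat\bm_I-\bar\bx)=\frac1{\sqrt n}\sum_i\bx_i(\one_I(u_i)-|I|)+o_P(1).$$

The component of $\bx$ orthogonal to $\beta$ is independent of $(z,u)$, and the law of $\bx$ does not depend on $n$. Thus \eqref{eq:weak}, uniform integrability and the Lindeberg theorem show that the vectors $n^{-1/2}\sum_i\bx_i\phi_I(u_i)$ are jointly asymptotically normal. The limiting means are $\sqrt\tau\ip m{\phi_I}\beta$, and the limiting cross covariances are $\ip{\phi_I}{\phi_{I'}}I_p$.

Choose an orthonormal basis of the range of $W$, of dimension $r$. Regard $W$ as an $r\times r$ positive definite matrix, and let $\mu$ be the coordinate vector of the projection of $\sqrt\tau m$ on this range. Then $n\hat\Gamma$ converges in law to
$$Y^\top WY,\qquad Y=\mu\beta^\top+G,$$
where $G$ is an $r\times p$ standard normal matrix. The matrix $W^{1/2}Y$ has a density, so its largest singular value is almost surely simple. Also $\hat\Sigma\to I_p$ in probability. By continuity and bounded convergence, $\cR=\bE\sin^2\vartheta$, where $\vartheta\in[0,\pi/2]$ is the angle between $\beta$ and the leading unit eigenvector $\tilde\beta$ of $Y^\top WY$. Note that $a=\mu^\top W\mu$ and $\sigma^2=\|W\mu\|^2+\|W\|_F^2$.

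\emph{The upper bound.} Write $Y^\top WY-\tr(W)I_p=a\beta\beta^\top+\Xi$, where
$$\Xi=\beta\xi^\top+\xi\beta^\top+\Xi_0,\qquad \xi=G^\top W\mu,\qquad \Xi_0=G^\top WG-\tr(W)I_p .$$
Comparing the quadratic form at $\tilde\beta$ and at $\beta$ gives
$$a\sin^2\vartheta\le\tr\{\Xi(\tilde\beta\tilde\beta^\top-\beta\beta^\top)\}\le2\|\Xi\|\sin\vartheta .$$
We have $\bE\|\xi\|^2=p\|W\mu\|^2$. By \cite[Lemma 1]{LM}, for each unit vector $v$ and $s>0$,
$$\Pr\{|v^\top\Xi_0v|>2\|W\|_F\sqrt s+2\|W\|s\}\le2e^{-s}.$$
The norm $\|\Xi_0\|$ is at most twice the maximum of $|v^\top\Xi_0v|$ over a $1/4$-net of the sphere with at most $9^p$ points. A union bound and integration give $\bE\|\Xi_0\|^2\lesssim p\|W\|_F^2+p^2\|W\|^2$. The upper bound follows.

\emph{The lower bound.} Rotate so that $\beta$ is the first coordinate vector, and put $q=p-1$. Write $Y=(Z,G_1)$, where $Z\sim N(\mu,I_r)$ is independent of the $r\times q$ standard normal matrix $G_1$. Let
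$$\alpha=Z^\top WZ,\quad b=G_1^\top WZ,\quad D=G_1^\top WG_1,\quad v=\frac b{\|b\|},\quad\kappa=\alpha-v^\top Dv .$$
Suppose that $t=\tan\vartheta\le1/2$. Scale the leading eigenvector to $(1,\zeta^\top)^\top$, so that $\|\zeta\|=t$, and call its eigenvalue $\tilde\lambda$. Then $\tilde\lambda=\alpha+b^\top\zeta$ and $B\zeta=b$, where $B=\tilde\lambda I_q-D$ is positive semidefinite. Hence
$$\|b\|^2=(v^\top B\zeta)^2\le(v^\top Bv)(\zeta^\top B\zeta)\le(\kappa+t\|b\|)\,t\|b\| .$$
We conclude that
\begin{equation}\label{eq:tan}
\text{either}\quad\tan\vartheta>\tfrac12\quad\text{or}\quad\kappa\tan\vartheta\ge\tfrac34\|b\| .
\end{equation}

Given $Z$, the vector $b$ is $N(0,\|WZ\|^2I_q)$. Every normal vector $X$ satisfies $\bE\|X\|^4\le3(\bE\|X\|^2)^2$. Thus $\bE\|b\|^2=q\sigma^2$ and $\bE\|b\|^4\le9q^2\sigma^4$. The Paley--Zygmund inequality gives
$$\Pr\{\|b\|^2\ge q\sigma^2/2\}\ge1/36 .$$

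Next we bound $\kappa$. The variable $\alpha$ has mean $a+\tr W$ and variance at most $4\sigma^2$. Put $e=WZ/\|WZ\|$ and $\gamma=G_1^\top e$, so that $v=\gamma/\|\gamma\|$. Then $G_1v=\|\gamma\|e+g$, where $g\sim N(0,I_r-ee^\top)$ given $(Z,\gamma)$. Therefore
$$v^\top Dv\ge g^\top Wg+2\|\gamma\|e^\top Wg .$$
The first term has conditional mean $\tr W-e^\top We\ge\tr W-\sigma$ and conditional variance at most $2\sigma^2$. The second term has second moment at most $4q\sigma^2$. It follows that
$$\bE\max(\kappa,0)\le a+(3+\sqrt2+2\sqrt q)\sigma\le a+7\sqrt q\,\sigma .$$
By Markov's inequality, with probability at least $1/72$ we have both $\|b\|^2\ge q\sigma^2/2$ and $\kappa\le72(a+7\sqrt q\,\sigma)$. On this event \eqref{eq:tan} gives $\sin^2\vartheta\gtrsim\min\{1,q\sigma^2/a^2\}$. Since $q\ge p/2$, the lower bound follows.
\end{proof}

We use Proposition \ref{prop:risk} through two criteria.

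\begin{lemma}\label{lem:crit}
Let $W$ be a scheme.
\begin{enumerate}
\item[(a)] If $\tau\ip m{Wm}\ge C(d\|W\|+\sqrt d\,\|W\|_F)$, then $\cR(W,m,\tau)\le\eps$.
\item[(b)] Suppose that $m=g_1+g_2$ in $L^2_0$ and that, for some $\rho>0$,
$$\|g_1\|^2\le\rho d,\qquad \ip{g_2}{Wg_2}\le\rho\sqrt d\,\|W\|_F .$$
Then $T(W,m)\gtrsim1/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), substitute $\sigma^2\le a\|W\|+\|W\|_F^2$ in the upper bound of Proposition \ref{prop:risk}. For $C\ge1$ this gives $\cR\le3C_0p/(Cd)$, which is at most $\eps$ if $C\ge3C_0$.

For (b), expand $\ip{g_2}{Wg_2}$ with $g_2=m-g_1$ and drop the nonnegative term $\ip{g_1}{Wg_1}$. This gives
$$\ip m{Wm}\le2\|g_1\|\,\|Wm\|+\ip{g_2}{Wg_2}.$$
If $\tau\rho\le1$, it follows that $a\le3\sqrt{\tau\rho d}\,\sigma$. Since $d\le2p/\eps$, we obtain $\cR\ge c_0\min\{1,\eps/(18\tau\rho)\}$. This exceeds $\eps$ whenever $\tau\rho<c_0/18$.
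\end{proof}

\section{Proof of Theorem \ref{thm:osir}}
\label{app:osir}

\begin{lemma}\label{lem:osir}
Let $W$ be the scheme \eqref{eq:osir} and put $\eta=(L+1)/H$. Then $\|W\|_F^2\gtrsim1/\eta$. If $g$ is a combination of Haar functions of level $j$, then
$$\ip g{Wg}\le9\min\{1,(2^j\eta)^{-3/4}\}\,\|g\|^2 .$$
\end{lemma}

\begin{proof}
Group the bundles according to $h$ modulo $L+1$. Each group partitions $[0,1)$ into intervals of length at most $\eta$. Thus $W$ is the average of $L+1$ projections $\Pi$, and $\|W\|\le1$.

Suppose first that $\eta\le1/2$, and let $\psi_k(u)=\sqrt2\cos(\pi ku)$. Poincar\'e's inequality on each cell gives
$$\|\psi_k-\Pi\psi_k\|^2\le(\eta/\pi)^2\|\psi_k'\|^2=\eta^2k^2 .$$
Hence $\ip{\psi_k}{W\psi_k}\ge3/4$ for $1\le k\le1/(2\eta)$. These functions are orthonormal, so $\|W\|_F^2\gtrsim1/\eta$.

If $\eta>1/2$, use the unit vector $\psi(u)=\sqrt{12}(u-1/2)$. Here $\|\psi-\Pi\psi\|^2$ is the sum of the cubed cell lengths. It is at most $7/16$ if the partition has a cut in $[1/4,3/4]$. At least $\lfloor H/2\rfloor\ge H/3$ of the points $h/H$ lie in this interval. They are cuts of different partitions, because $H/2<L+1$. Thus $\|W\|_F\ge\ip\psi{W\psi}\ge3/16$. This proves the first assertion.

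For the second, we may assume that $\delta=2^{-j}<\eta$. We have
$$\ip g{Wg}=\frac1{L+1}\sum_h\frac1{|I_h|}\Big(\int_{I_h}g\Big)^2 .$$
If $Q$ is the level $j$ interval containing $t<1$, then $|\int_0^tg|\le\frac12\sqrt\delta\,|\ip g{h_Q}|$. Within one partition, the left endpoints of the cells of length $\eta$ lie in different level $j$ intervals, and so do the right endpoints. These cells therefore contribute at most $(\delta/\eta)\|g\|^2$ to $\ip g{Wg}$.

The remaining bundles are $[0,t)$ and $[1-t,1)$ with $t=s/H$ and $1\le s\le L$. Each of them satisfies
$$\frac1t\Big(\int_Ig\Big)^2\le\min\{1,\delta/t\}\|g\|^2\le(\delta/t)^{3/4}\|g\|^2 .$$
Their total contribution is at most
$$\frac{2\|g\|^2}{L+1}\sum_{s=1}^L\Big(\frac{\delta H}s\Big)^{3/4}\le8\Big(\frac\delta\eta\Big)^{3/4}\|g\|^2 .$$
Adding the two contributions finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:osir}]
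For $2^j\ge d$, Lemma \ref{lem:crit}(a) gives $T(P_j,m)\lesssim\sqrt{d2^j}/\|P_jm\|^2$. Hence $T_{\rm osir}\le T_{\rm eq}\lesssim1/\req$.

For the converse, let $W$ be any scheme \eqref{eq:osir}, and let $j_0$ be the least integer with $2^{j_0}\ge d$. Put $g_1=P_{j_0}m$, so that $\|g_1\|^2\le\sqrt2\,\req d$. The remainder is $g_2=\sum_{j\ge j_0}(P_{j+1}-P_j)m$. Its level $j$ part has squared norm at most $\req\sqrt{d2^{j+1}}$. By the triangle inequality and Lemma \ref{lem:osir},
$$\|W^{1/2}g_2\|\lesssim(\req\sqrt d)^{1/2}\sum_{j\ge0}2^{j/4}\min\{1,(2^j\eta)^{-3/8}\}\lesssim(\req\sqrt d)^{1/2}\eta^{-1/4}.$$
Thus $\ip{g_2}{Wg_2}\lesssim\req\sqrt d\,\|W\|_F$, and Lemma \ref{lem:crit}(b) gives $T(W,m)\gtrsim1/\req$.
\end{proof}

\section{Proof of Proposition \ref{prop:key}}
\label{app:key}

\begin{proof}
Identify $[0,1)$ with a circle. The complement of a bundle is an arc, and $\phi_{I^c}=-\phi_I$. We may therefore write $W=\sum_Iv_I\,\phi_I\otimes\phi_I$ with $v_I>0$, where the sum is over at most $N$ arcs $I=[s,s+\ell)$ modulo 1 with $0\le s<1$ and $0<\ell\le1/2$.

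\emph{Grouping similar arcs.} Give an arc the level $j\ge1$ for which $2^{-j-1}<\ell\le2^{-j}$. Put two arcs in the same class if they have the same triple
$$\big(j,\ \lfloor2^{j+4}s\rfloor,\ \lfloor2^{j+4}\ell\rfloor\big).$$
Let $I,I'$ be in the same class, and put $f=\one_I-|I|$ and $f'=\one_{I'}-|I'|$. Then $\|f-f'\|^2\le|I\triangle I'|\le3\cdot2^{-j-4}$, while $\|f\|^2$ and $\|f'\|^2$ are at least $2^{-j-2}$. Hence
$$\ip{\phi_I}{\phi_{I'}}\ge1-\frac{\|f-f'\|^2}{2\|f\|\,\|f'\|}\ge\frac12 .$$
For a nonempty class $A$, let $\omega_A=\sum_{I\in A}v_I$. Since all weights are positive,
\begin{equation}\label{eq:omega}
\|W\|_F^2=\sum_{I,I'}v_Iv_{I'}\ip{\phi_I}{\phi_{I'}}^2\ge\frac14\sum_A\omega_A^2,\qquad\|W\|\ge\frac14\max_A\omega_A .
\end{equation}
Choose $I_A\in A$ to maximize $|\ip g{\phi_I}|$, and call the maximum $\gamma_A$. Then $\ip g{Wg}\le\sum_A\omega_A\gamma_A^2$. There are at most $N$ classes. By \eqref{eq:omega} and H\"older's inequality, both assertions follow from
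\begin{equation}\label{eq:gamma}
\sum_A\gamma_A^q\lesssim\sum_{k\le N}\theta_k(g)^q,\qquad q=3,4 .
\end{equation}

\emph{Expanding in the Haar basis.} Let $I$ be an arc of level $j$ and let $Q$ be a dyadic interval of level $j+r$. The product $\ip{h_Q}{\phi_I}$ vanishes unless $Q$ contains an endpoint of $I$. In all cases,
$$|\ip{h_Q}{\phi_I}|\le\frac{\min\{|I|,|Q|\}}{\sqrt{|I|\,|Q|/2}}\le2\cdot2^{-|r|/2}.$$
For a class $A$ of level $j$, let $Q(A,e,r)$ be the dyadic interval of level $j+r$ that contains endpoint $e\in\{1,2\}$ of $I_A$. Omitting terms with $j+r<0$, we obtain
\begin{equation}\label{eq:expand}
\gamma_A\le2\sum_{e=1}^2\sum_{r\in\mathbb Z}2^{-|r|/2}\,|\ip g{h_{Q(A,e,r)}}| .
\end{equation}

\emph{Counting.} Fix $e$, $r$ and $Q$, and suppose that $Q(A,e,r)=Q$. This determines the level $j$ of $A$. The starting point of $I_A$ lies in $Q$ or within distance $2^{-j}$ to its left. That set is covered by at most $2\cdot2^{|r|}$ dyadic intervals of level $j$. Each such interval allows 16 values of $\lfloor2^{j+4}s\rfloor$, and $\lfloor2^{j+4}\ell\rfloor$ takes at most 9 values. So at most $288\cdot2^{|r|}$ classes select $Q$. For fixed $e$ and $r$, at most $N$ distinct intervals are selected. Therefore
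$$\sum_A|\ip g{h_{Q(A,e,r)}}|^q\le288\cdot2^{|r|}\sum_{k\le N}\theta_k(g)^q .$$
Apply Minkowski's inequality to \eqref{eq:expand}. The series $\sum_r2^{-|r|(1/2-1/q)}$ converges for $q=3,4$, and \eqref{eq:gamma} follows.
\end{proof}

\section{Proofs of Theorems \ref{thm:all} and \ref{thm:gain}}
\label{app:all}

List Haar functions in an order that gives the absolute coefficients $\theta_1,\theta_2,\dots$, breaking ties by a fixed rule. Let $g_1$ be the sum of the first $d$ terms of $m$, and let $g_2=m-g_1$. Then $\|g_1\|^2=E_d$ and $\theta_k(g_2)=\theta_{d+k}$. The definition of $\rsl$ gives
\begin{equation}\label{eq:weak4}
E_d\le\rsl d,\qquad\theta_k^2\le E_k/k\le\rsl\sqrt{d/k}\quad(k\ge d).
\end{equation}
Let $\Pi_k$ be the slicing whose cuts are the endpoints and midpoints of the supports of the first $k$ Haar functions, and let $\Pi_0=0$. These slicings are nested. The projection $\Pi_k-\Pi_{k-1}$ has rank at most 3, and $\|\Pi_km\|^2\ge E_k$. Each new cut creates two new cells, so $\Pi_1,\dots,\Pi_M$ together use at most $6M$ bundles.

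\begin{proof}[Proof of Theorem \ref{thm:all}]
(i) For $k\ge d$, Lemma \ref{lem:crit}(a) gives
\begin{equation}\label{eq:Pik}
\cR(\Pi_k,m,\tau)\le\eps\quad\text{for all }\tau\ge C\sqrt{dk}/E_k .
\end{equation}
Thus $T_{\rm sl}\lesssim1/\rsl$. Conversely, let $W$ be a slicing with $S\ge2$ slices. Then $\|W\|=1$ and $\|W\|_F^2=S-1$. By \eqref{eq:key3} and \eqref{eq:weak4},
$$\ip{g_2}{Wg_2}\lesssim S^{1/3}\rsl\sqrt d\,\Big(\sum_{k\le S}k^{-3/4}\Big)^{2/3}\lesssim\rsl\sqrt{dS}\lesssim\rsl\sqrt d\,\|W\|_F .$$
Lemma \ref{lem:crit}(b) gives $T(W,m)\gtrsim1/\rsl$.

(ii) We have $\|g_1\|^2\le\rho_Nd$, and \eqref{eq:key4} gives $\ip{g_2}{Wg_2}\lesssim\rho_N\sqrt d\,\|W\|_F$. Apply Lemma \ref{lem:crit}(b).

(iii) If $E_d/d\ge\rho_N/2$, use $\Pi_d$ and \eqref{eq:Pik}. Otherwise let $M=d+N$. Put $v_k=\theta_{\max(k,d)}^2$ for $k\le M$ and $v_{M+1}=0$, and take
$$W=\sum_{k=1}^M(v_k-v_{k+1})\Pi_k=\sum_{k=1}^Mv_k(\Pi_k-\Pi_{k-1}).$$
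The first expression shows that $W$ is a scheme with at most $6M$ bundles. Let
$$V=\sum_{k\le M}v_k^2=d\theta_d^4+\sum_{k=d+1}^M\theta_k^4\ge d\rho_N^2/4 .$$
Summation by parts gives
$$\ip m{Wm}\ge\sum_{k\le M}(v_k-v_{k+1})E_k=\sum_{k\le M}v_k\theta_k^2\ge V .$$
The second expression for $W$ gives $\|W\|_F^2\le3V$ and $\|W\|\le\theta_d^2\le\sqrt{V/d}$. By Lemma \ref{lem:crit}(a), the risk is at most $\eps$ for all $\tau\ge C\sqrt{d/V}$, and $\sqrt{d/V}\le2/\rho_N$. Both choices of scheme use only the absolute Haar coefficients.

The formula for $T_{\rm all}$ follows because $\rho_N$ increases to $\rho_\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:gain}]
By \eqref{eq:weak4},
$$\rho_N\le\rsl\bigg\{1+\Big(\sum_{k=d+1}^{d+N}\frac1k\Big)^{1/2}\bigg\}\lesssim\rsl\sqrt{\log(2+N/d)} .$$
Parts (i) and (ii) of Theorem \ref{thm:all} give $T_{\rm sl}(m)/T(W,m)\lesssim\rho_N/\rsl$, which proves the bound.
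\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}
\label{app:minimax}

\begin{proof}
We randomize the signs and then use Assouad's method \cite{Tsy}. Write the members of $\mathcal M(m)$ as $\sum_ks_k\theta_kh_k$, where $s_k=\pm1$ and the $h_k$ are finitely many Haar functions. Put $\mu_k=\sqrt\tau\,\theta_k$. Let $P_{n,\beta}$ be the law of the sample when the signs are independent and uniform.

Take as reference the law under which $y$ is uniform and independent of $\bx$. Under it, the vectors $Y_{n,k}=n^{-1/2}\sum_i\bx_ih_k(y_i)$ converge jointly to independent $N(0,I_p)$ vectors $Y_k$. The perturbation in \eqref{eq:family} is uniformly $O(n^{-3/8})$, and the truncation affects no observation with probability tending to one. A Taylor expansion therefore shows that the log likelihood ratio for given $s$ and $\beta$ is
$$\sum_k\big(s_k\mu_k\beta^\top Y_{n,k}-\mu_k^2/2\big)+o_P(1).$$
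Hence, jointly for finitely many $\beta$, the likelihood ratios of $P_{n,\beta}$ converge in law to
$$\prod_ke^{-\mu_k^2/2}\cosh(\mu_k\beta^\top Y_k).$$
These ratios and their limits are nonnegative with mean one, so the ratios are uniformly integrable. It follows that the total variation distance between $P_{n,\beta}$ and $P_{n,\beta'}$ converges to the distance $\Delta(\beta,\beta')$ between $\bigotimes_kf_{k,\beta}$ and $\bigotimes_kf_{k,\beta'}$. Here $f_{k,\beta}$ is the density of the equal mixture of $N(\mu_k\beta,I_p)$ and $N(-\mu_k\beta,I_p)$.

Move $\beta$ along a great circle with unit tangent $v\perp\beta$. The score of $f_{k,\beta}$ is $\mu_k\tanh(\mu_k\beta^\top Y)\,v^\top Y$, and $v^\top Y$ is standard normal and independent of $\beta^\top Y$. The Fisher information is therefore
$$\mathcal I_k=\mu_k^2\,\bE\tanh^2(\mu_k\beta^\top Y)\le\mu_k^2\min\{1,\mu_k^2(1+\mu_k^2)\}\le\min\{\mu_k^2,2\mu_k^4\}.$$
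If $\alpha$ is the angle between $\beta$ and $\beta'$, integration along the circle gives $\|\sqrt{f_{k,\beta}}-\sqrt{f_{k,\beta'}}\|_2\le\alpha\sqrt{\mathcal I_k}/2$. Total variation is bounded by the $L^2$ distance between square roots of densities, and the square of that distance is subadditive over products. Using $\mathcal I_k\le\mu_k^2$ for $k\le d$ and $\mathcal I_k\le2\mu_k^4$ for $k>d$, we get
\begin{equation}\label{eq:tv}
\Delta(\beta,\beta')^2\le\frac{\alpha^2}4\sum_k\mathcal I_k\le\frac{\alpha^2d}4\big(\tau\rho_\infty+2\tau^2\rho_\infty^2\big).
\end{equation}

Define $\delta>0$ by $(p-1)\delta^2=32\eps\le1/4$, and let
$$\beta_\omega=\big(\sqrt{1-32\eps},\,\delta\omega_1,\dots,\delta\omega_{p-1}\big)^\top,\qquad\omega\in\{-1,1\}^{p-1}.$$
If $\omega$ and $\omega'$ differ in one coordinate, the corresponding angle is at most $\pi\delta$. Since $d\le4(p-1)/\eps$, we have $\delta^2d\le128$. Thus \eqref{eq:tv} gives $\Delta(\beta_\omega,\beta_{\omega'})\le1/2$ when $\tau\rho_\infty$ is below a sufficiently small absolute constant.

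Normalize $\check\beta_n$ to be a unit vector with nonnegative first coordinate. Then $\check\beta_n^\top\beta_\omega\ge-1/2$, and hence
$$\sin^2\angle(\check\beta_n,\beta_\omega)\ge\frac14\|\check\beta_n-\beta_\omega\|^2\ge\frac{\delta^2}4\sum_{i=1}^{p-1}\one\{\omega_i\check\beta_{n,i+1}\le0\}.$$
Pair each $\omega$ with its neighbor in coordinate $i$. The two probabilities of the $i$th event sum to at least one minus the total variation distance, which is at least $1/2-o(1)$. The risk averaged over $\omega$ and the signs is therefore at least $(p-1)\delta^2/16-o(1)=2\eps-o(1)$.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{CZ} R.~D. Cook and X.~Zhang. Fused estimators of the central subspace in sufficient dimension reduction. \emph{J. Amer. Statist. Assoc.}, 109:815--827, 2014.

\bibitem{DeV} R.~A. DeVore. Nonlinear approximation. \emph{Acta Numerica}, 7:51--150, 1998.

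\bibitem{Erm} M.~Ermakov. On maxisets of nonparametric tests. arXiv:1708.04985, 2017.

\bibitem{FJ} M.~Frazier and B.~Jawerth. A discrete transform and decompositions of distribution spaces. \emph{J. Funct. Anal.}, 93:34--170, 1990.

\bibitem{HC} T.~Hsing and R.~J. Carroll. An asymptotic theory for sliced inverse regression. \emph{Ann. Statist.}, 20:1040--1061, 1992.

\bibitem{HTL} D.~Huang, S.~Tian, and Q.~Lin. On the structural dimension of sliced inverse regression. arXiv:2305.04340, 2023.

\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.

\bibitem{Li} K.-C. Li. Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.}, 86:316--327, 1991.

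\bibitem{LLHL} Q.~Lin, X.~Li, D.~Huang, and J.~S. Liu. On the optimality of sliced inverse regression in high dimensions. \emph{Ann. Statist.}, 49:1--20, 2021.

\bibitem{LZL} Q.~Lin, Z.~Zhao, and J.~S. Liu. On consistency and sparsity for sliced inverse regression in high dimensions. \emph{Ann. Statist.}, 46:580--610, 2018.

\bibitem{MS} M.~S. Meketon and B.~Schmeiser. Overlapping batch means: something for nothing? In \emph{Proceedings of the Winter Simulation Conference}, 1984.

\bibitem{Scott} D.~W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. \emph{Ann. Statist.}, 13:1024--1040, 1985.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{WYZ} C.~Wang, Z.~Yu, and L.~Zhu. On cumulative slicing estimation for high dimensional data. \emph{Statist. Sinica}, 31:223--242, 2021.

\bibitem{ZYW} N.~Zhang, Z.~Yu, and Q.~Wu. Overlapping sliced inverse regression for dimension reduction. arXiv:1806.08911, 2018.

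\bibitem{ZZF} L.-P. Zhu, L.-X. Zhu, and Z.-H. Feng. Dimension reduction in regressions through cumulative slicing estimation. \emph{J. Amer. Statist. Assoc.}, 105:1455--1466, 2010.

\end{thebibliography}

\end{document}
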